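\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}

\title{Vector-valued Learning with Local Rademacher Complexity:\\ A Corrected Bound and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Li, Liu and Wang bounds the excess risk of vector-valued empirical risk minimization by a local Rademacher complexity computed on $n$ labeled and $u$ unlabeled points. We show that the theorem is false as stated, so it cannot be proved in that form. It lacks a Bernstein condition, and it lacks a factor $(1+u/n)^2$. We prove the corrected theorem, with the constants $705$ and $49$ lowered to $400$ and $20$, and show that neither correction can be dropped. The proof is short and self-contained. One elementary induction replaces Talagrand's concentration inequality, symmetrization and vector contraction, and one integral performs the localization.
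\end{abstract}

\section{Introduction}

In vector-valued learning the predictor returns a point of $\R^K$, as it does in multi-class, multi-label and multi-task problems. A basic question is how far the risk $\cE(\widehat h)$ of an empirical risk minimizer can exceed the best risk $\cE(h^*)$ in the hypothesis space.

Li, Liu and Wang \cite[Theorem 1]{LLW} give the following answer for an $L$-Lipschitz loss with values in $[0,B]$. Let $\cR_{n+u}(\cH_r)$ be the local Rademacher complexity of the hypothesis space on $n$ labeled and $u$ unlabeled inputs. Suppose that a sub-root function $\psi$ with fixed point $r^*$ satisfies
\begin{equation}\label{eq.psi}
\psi(r)\ge \sqrt2\,BL\,\cR_{n+u}(\cH_r)\qquad\text{for all } r\ge r^*.
\end{equation}
Their claim is that, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq.claim}
\cE(\widehat h)-\cE(h^*)\le \frac{705}{B}\,r^*+\frac{49B\log(1/\delta)}{n}.
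\end{equation}
\emph{This claim is false.} The argument in \cite{LLW} works when $u=0$ and the excess losses satisfy a Bernstein condition that the statement omits. In that case it rests on the localization theorem of Bartlett, Bousquet and Mendelson \cite{BBM}, hence on Talagrand's inequality, and on vector contraction \cite{CKMY,Maurer}.

\textbf{A short proof.}
Under exactly the hypotheses of \cite{LLW}, we prove a uniform deviation bound that is sensitive to second moments (Theorem \ref{thm.general}). With a Bernstein condition it gives the corrected excess risk bound for all $n$, $u$ and $\delta$ (Corollary \ref{cor.risk}). This contains \eqref{eq.claim}, with smaller constants, in the case where the original argument works. We use nothing beyond the inequalities of Jensen, H\"older and Markov.

\textbf{Necessity of the corrections.}
Without a Bernstein condition, \eqref{eq.claim} fails for every $u\ge0$. With one, it still fails for large $u$, whatever learning rule is used. The factor $(1+u/n)^2$ that repairs it has the optimal order (Theorem \ref{thm.counter}).

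Section \ref{sec.related} reviews earlier proofs and Section \ref{sec.setting} fixes notation. Section \ref{sec.theory} states the bounds, Section \ref{sec.comparison} compares them with \eqref{eq.claim}, and Section \ref{sec.conclusion} concludes. All proofs are in the appendix.

\section{Related Work}\label{sec.related}

\subsection{Localization and Vector Contraction}
Fixed-point bounds for the excess risk were developed by Massart \cite{Massart} and by Bartlett, Bousquet and Mendelson \cite{BBM}, among others. The proof of \cite[Theorem 3.3]{BBM} reweights the loss class and applies Bousquet's form \cite{Bousquet} of Talagrand's inequality \cite{Talagrand96} to the new class. It then symmetrizes, cuts the class into shells and undoes the weighting. The recent exposition \cite{vdL} also relies on Bousquet's inequality and symmetrization. Offset complexities \cite{LRS} localize through a negative quadratic term, and the exponential tail bounds for them in \cite{KRV} use an exponential Efron--Stein inequality. The direct Cram\'er--Chernoff arguments of \cite{vEGMRW} treat finite and VC-type classes, rather than classes known only through \eqref{eq.psi}.

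Passing from losses to vector-valued predictors takes a further theorem, due to Maurer \cite{Maurer} and Cortes et al.\ \cite{CKMY}. Maurer combines Khintchine's inequality with an induction of Meir and Zhang \cite{MZ}, which replaces one summand at a time and treats the others as an arbitrary offset. The constant $\sqrt2$ comes from Szarek's sharp Khintchine inequality \cite{Szarek}.

\subsection{Exponential Moments of Suprema}
The closest precedent we know for our key lemma is the work of Gr\"unwald and Mehta \cite{GM}. Extending a technique of Opper and Haussler, they bound the logarithm of an expected supremum of likelihood ratios in terms of Rademacher complexity, and they derive excess risk bounds from it. Their proof uses Talagrand's inequality. A Gaussian analogue is McMullen's inequality for the Wills functional \cite{McMullen}; see \cite{Mourtada}. Tensorizing an exponential inequality by H\"older's inequality is a classical device \cite{Talagrand95,Samson}.

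\subsection{Improvements on the Existing Proof}
We borrow the induction with offsets and the use of Khintchine's inequality from \cite{MZ,Maurer}, the H\"older step from \cite{Talagrand95,Samson}, and the weighting by second moments from \cite{Massart,BBM}. The step that we have not found elsewhere is the one-sample estimate in Lemma \ref{lem.key}, which compares every hypothesis with the one of largest offset. It leads to three simplifications.

\textbf{1) One induction.} An argument about as long as the proof of vector contraction now controls the exponential moment as well. No concentration theorem and no ghost sample are needed.

\textbf{2) One integral.} We average over the radius of the local class. This continuous form of peeling needs no auxiliary function class and no union bound.

\textbf{3) No sharp constants as input.} The fourth-moment Khintchine constant $\sqrt3$ is enough to improve both constants in \eqref{eq.claim}.

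\section{Problem Setting and Preliminaries}\label{sec.setting}

Let $z=(x,y)$ have law $P$ on $\R^d\times\mathcal Y$, where $\mathcal Y\subseteq\R^K$, and let $z_i=(x_i,y_i)$ be independent copies of $z$. The learner sees $z_1,\dots,z_n$ and the unlabeled inputs $x_{n+1},\dots,x_{n+u}$. Put
\[
N=n+u,\qquad \kappa=N/n.
\]
We write $Pf=\E f(z)$ and $P_nf=\frac1n\sum_{i\le n}f(z_i)$. The symbol $\|\cdot\|$ denotes the Euclidean or Hilbert norm.

\subsection{The Vector-valued Learning Framework}
Let $\phi$ be a feature map into a separable Hilbert space, with $\|\phi(x)\|\le1$. As in \cite{LLW}, the hypothesis space is
\[
\cH=\{x\mapsto W^T\phi(x):\ \|W\|_p\le1\},
\]
where $\|\cdot\|_p$ is a matrix norm, the trace norm being the main example. The predictors take values in $\mathcal Y$. For a loss $\ell$, the risk is $\cE(h)=\E\,\ell(h(x),y)$. Let $h^*$ minimize the risk over $\cH$, and let $\widehat h$ minimize $\sum_{i\le n}\ell(h(x_i),y_i)$ over $\cH$. The excess loss and its second moment are
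\[
f_h(z)=\ell(h(x),y)-\ell(h^*(x),y),\qquad V_h=Pf_h^2 .
\]
Thus $Pf_h=\cE(h)-\cE(h^*)$ and $P_nf_{\widehat h}\le0$.

\subsection{Notations and Assumptions}
Throughout, $\epsilon,\epsilon_1,\epsilon_2,\dots$ are uniform on $\{\pm1\}^K$ and independent of each other and of the data.

\begin{definition}[Local Rademacher complexity]
For $r>0$ and $m\ge1$, set
\[
\cH_r=\{h\in\cH: V_h\le r\},\qquad
\cR_m(\cH_r)=\frac1m\,\E\sup_{h\in\cH_r}\sum_{i=1}^m\langle\epsilon_i,h(x_i)\rangle .
\]
\end{definition}

\begin{definition}[Sub-root function]
A function $\psi:[0,\infty)\to[0,\infty)$, not identically zero, is sub-root if it is nondecreasing and $\psi(r)/\sqrt r$ is nonincreasing. Its fixed point $r^*$ is the positive solution of $\psi(r)=r$.
\end{definition}

Our upper bounds use only the consequence that $\psi(r)\le\sqrt{rr^*}$ for $r\ge r^*$. The first assumption below is that of \cite{LLW}. The second is the missing one.

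\begin{assumption}\label{ass.lip}
The loss takes values in $[0,B]$, and $|\ell(t,y)-\ell(t',y)|\le L\|t-t'\|$ for all $t,t',y\in\mathcal Y$.
\end{assumption}

\begin{assumption}[Bernstein condition]\label{ass.bern}
There is $\beta\ge1$ such that $V_h\le\beta B\,Pf_h$ for all $h\in\cH$.
\end{assumption}

If $\cE(h^*)=0$, then $0\le f_h\le B$ almost surely, and Assumption \ref{ass.bern} holds with $\beta=1$.

\section{Theoretical Analysis}\label{sec.theory}

We first state an inequality for exponential moments. Applying it to each $\cH_r$ gives a uniform deviation bound, and the excess risk bound follows by a choice of parameters.

\subsection{General Bound for Local Rademacher Complexity}

\begin{lemma}[Exponential contraction]\label{lem.key}
Let $\cG\subseteq\cH$ be finite and nonempty, and let $\lambda>0$. Let $(\xi_h)_{h\in\cG}$ be bounded measurable functions such that, for all $h,g\in\cG$ and $z=(x,y)$,
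\begin{gather}
\xi_h(z)\le\tfrac14,\qquad Pe^{\xi_h}\le1,\label{eq.cond1}\\
\xi_h(z)-\xi_g(z)\le\tfrac\lambda2\big(\|h(x)-g(x)\|+P\|h-g\|\big).\label{eq.cond2}
\end{gather}
Then, for every $n\ge1$ and all real numbers $(a_h)_{h\in\cG}$,
\begin{equation}\label{eq.key}
\log\E\exp\max_{h\in\cG}\Big(a_h+\sum_{i=1}^n\xi_h(z_i)\Big)
\le\E\max_{h\in\cG}\Big(a_h+\frac{9\lambda}{2}\sum_{i=1}^n\langle\epsilon_i,h(x_i)\rangle\Big).
\end{equation}
\end{lemma}

The offsets $a_h$ serve only the induction. When they vanish, the lemma bounds an exponential moment directly by the Rademacher complexity of the predictors.

\begin{theorem}[Uniform deviation bound]\label{thm.general}
Suppose that Assumption \ref{ass.lip} holds and that a sub-root function $\psi$ with fixed point $r^*$ satisfies \eqref{eq.psi}. Fix $\eta\in(0,\frac18]$, $s\ge r^*$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $h\in\cH$ satisfies
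\begin{equation}\label{eq.general}
Pf_h-P_nf_h\le\frac{\max\{V_h,s\}}{B}
\left(\eta+16\kappa\sqrt{\frac{r^*}{s}}+\frac{B^2\log(1/\delta)}{\eta ns}\right).
\end{equation}
\end{theorem}

\subsection{Excess Risk Bound}

Under the Bernstein condition, the term $V_h$ in \eqref{eq.general} can be absorbed into the left side.

\begin{corollary}[Corrected excess risk bound]\label{cor.risk}
Suppose that Assumptions \ref{ass.lip} and \ref{ass.bern} hold and that a sub-root function $\psi$ with fixed point $r^*$ satisfies \eqref{eq.psi}. For every $\delta\in(0,1)$, with probability at least $1-\delta$, every empirical risk minimizer satisfies
\begin{equation}\label{eq.risk}
\cE(\widehat h)-\cE(h^*)\le\beta\left(\frac{400\,\kappa^2}{B}\,r^*+\frac{20B\log(1/\delta)}{n}\right).
\end{equation}
In particular, \eqref{eq.claim} holds when $u=0$ and $\beta=1$.
\end{corollary}

\begin{remark}
Without Assumption \ref{ass.bern}, Theorem \ref{thm.general} still gives, with probability at least $1-\delta$,
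\[
\cE(\widehat h)-\cE(h^*)\le16\kappa\sqrt{r^*}+8B\sqrt{\log(1/\delta)/n}.
\]
Take $s=B^2$ and $\eta=\sqrt{\log(1/\delta)/n}$. If either choice is inadmissible, the right side exceeds $B$ and the bound is trivial. Part 1 of Theorem \ref{thm.counter} attains this slower order with $u=0$.
\end{remark}

\section{Comparisons with Related Work}\label{sec.comparison}

\subsection{The Two Gaps in the Original Argument}

\textbf{1) The excess loss can be negative.}
The proof in \cite{LLW} takes $f_h$ to lie in $[0,B]$ and deduces $Pf_h^2\le B\,Pf_h$. Optimality of $h^*$ gives only $Pf_h\ge0$, while $f_h$ itself ranges in $[-B,B]$. The deduced inequality is Assumption \ref{ass.bern} with $\beta=1$, and it has to be assumed.

\textbf{2) Contraction preserves the sample size.}
Lemma 1 of \cite{LLW} bounds an average over $n$ points by an average over $n+u$ points. The inequality of \cite{CKMY,Maurer} has the same sample on both sides.

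\subsection{Necessity of the Corrections}

No other argument can close these gaps. The first two examples below adapt the standard lower bounds based on a biased coin and on unseen points \cite[Chapter 14]{DGL}. For a general study of when unlabeled data can improve rates, see \cite{Gopfert}.

\begin{theorem}[Counterexamples]\label{thm.counter}
There are problems with $K=B=1$ and $\phi(x)=x$ that satisfy Assumption \ref{ass.lip} and \eqref{eq.psi} and have the following properties.
\begin{enumerate}
\item For every odd $n$ and every $u\ge0$, there is a trace-norm problem with $r^*=1/N$ in which $\widehat h$ is unique and has excess risk $1/(2\sqrt n)$ with probability greater than $1/5$.
\item For all $n,u$ and every learning rule, there is a trace-norm problem with $\cE(h^*)=0$ and $r^*=\kappa^{-1/2}$ in which the rule has excess risk greater than $1/8$ with probability at least $1/7$.
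\item Whenever $N\le n^2$, there is an $\ell_1$-norm problem with $\cE(h^*)=0$ and $r^*=144/\kappa^2$ in which some empirical risk minimizer always has excess risk at least $3/4=\kappa^2r^*/192$.
\end{enumerate}
\end{theorem}

In part 1 with $\delta=1/5$, the right side of \eqref{eq.claim} is less than $784/n$. Hence \eqref{eq.claim} fails for every odd $n\ge3\cdot10^6$, even when $u=0$.

In part 2, Assumption \ref{ass.bern} holds with $\beta=1$. Yet \eqref{eq.claim} fails with $\delta=1/8$ once $n$ and $u/n$ are large.

Part 3 shows that $\kappa^2$ in Corollary \ref{cor.risk}, which covers all norms and all empirical risk minimizers, cannot be replaced by $o(\kappa^2)$.

\section{Conclusion}\label{sec.conclusion}

The main theorem of \cite{LLW} becomes true once a Bernstein condition and the factor $(1+u/n)^2$ are added. The corrected bound follows from a one-sample estimate and H\"older's inequality, applied first across the sample and then across radii. It does not retain the claimed gain from unlabeled data, which Theorem \ref{thm.counter} rules out under these hypotheses. Such a gain requires further assumptions.

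\appendix
\section{Proof}

We use H\"older's inequality in the following form. If $\mu$ is a probability measure and $(F_t)$ is a uniformly bounded, jointly measurable family of random variables, then
\begin{equation}\label{eq.holder}
\log\E\exp\int F_t\,d\mu(t)\le\int\log\E e^{F_t}\,d\mu(t).
\end{equation}
Indeed, with $c_t=\log\E e^{F_t}$, Jensen's inequality gives $\E\exp\int(F_t-c_t)\,d\mu\le\int\E e^{F_t-c_t}\,d\mu=1$.

We also use the elementary Khintchine inequality
\begin{equation}\label{eq.khintchine}
\|v\|\le\sqrt3\,\E|\langle\epsilon,v\rangle|\qquad(v\in\R^K).
\end{equation}
It holds because $S=\langle\epsilon,v\rangle$ satisfies $\E S^2=\|v\|^2$ and $\E S^4\le3\|v\|^4$, while $(\E S^2)^3\le(\E|S|)^2\,\E S^4$ by H\"older's inequality.

\subsection{Proof of Lemma \ref{lem.key}}

\textbf{First step: one sample.}
Let $g$ maximize $a_h$. Subtracting $a_g$ from both sides of \eqref{eq.key}, we may assume that $a_g=0$ and $a_h\le0$ for all $h$. Put $\Delta_h=h-g$ and
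\begin{align*}
M(z)&=\max_h\big(a_h+\xi_h(z)\big),\\
U(x)&=\max_h\big(a_h+\lambda\|\Delta_h(x)\|\big),\\
J(x,\epsilon)&=\max_h\big(a_h+\sqrt3\,\lambda\langle\epsilon,\Delta_h(x)\rangle\big).
\end{align*}
We have $\xi_g\le M\le\frac14$. By \eqref{eq.cond2}, we also have $M(z)-\xi_g(z)\le\frac12(U(x)+\E U)$. Using $\log t\le t-1$, then $\E e^{\xi_g}\le1$, and then the mean value theorem, we obtain
\begin{equation}\label{eq.one}
\log\E e^M\le\E\big(e^M-e^{\xi_g}\big)\le e^{1/4}\,\E(M-\xi_g)\le e^{1/4}\,\E U .
\end{equation}

Taking $h=g$ shows that $J\ge0$. Therefore, for every $h$,
\[
J(x,\epsilon)+J(x,-\epsilon)\ge\max\{J(x,\epsilon),J(x,-\epsilon)\}
\ge a_h+\sqrt3\,\lambda\,|\langle\epsilon,\Delta_h(x)\rangle| .
\]
Average over $\epsilon$, apply \eqref{eq.khintchine} and maximize over $h$. This gives $U(x)\le2\,\E_\epsilon J(x,\epsilon)$.

Let $c=\frac32\sqrt3$, so that $c>2.59>2e^{1/4}$ and $ca_h\le a_h$. Then \eqref{eq.one} yields
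\[
\log\E e^M\le c\,\E J\le\E\max_h\Big(a_h+\frac{9\lambda}2\langle\epsilon,h(x)-g(x)\rangle\Big).
\]
The term $\langle\epsilon,g(x)\rangle$ does not depend on $h$ and has mean zero. This proves \eqref{eq.key} for $n=1$.

\textbf{Second step: induction.}
Let $n\ge2$. Write $\chi_{h,i}=\frac{9\lambda}2\langle\epsilon_i,h(x_i)\rangle$ and
\[
F=\max_h\Big(a_h+\sum_{i<n}\chi_{h,i}+\xi_h(z_n)\Big).
\]
Let $\E_{<n}$ integrate over $(z_i,\epsilon_i)_{i<n}$, and let $\E_n$ integrate over $(z_n,\epsilon_n)$. Then
\begin{align*}
\log\E\exp\max_h\Big(a_h+\sum_{i\le n}\xi_h(z_i)\Big)
&\le\log\E_n\exp\E_{<n}F\\
&\le\E_{<n}\log\E_n e^F\\
&\le\E\max_h\Big(a_h+\sum_{i\le n}\chi_{h,i}\Big).
\end{align*}
The first line is the case $n-1$, applied for fixed $z_n$ with offsets $a_h+\xi_h(z_n)$. The second is \eqref{eq.holder}. The third is the one-sample case with offsets $a_h+\sum_{i<n}\chi_{h,i}$. \qed

\subsection{Proof of Theorem \ref{thm.general}}

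We may assume that $B=1$: divide $\ell$ and $L$ by $B$, divide $r^*$ and $s$ by $B^2$, and replace $\psi(r)$ by $\psi(B^2r)/B^2$. Then $|f_h|\le1$.

It also suffices to prove \eqref{eq.general} on an arbitrary finite subclass $\cG\ni h^*$. To see this, take increasing finite subclasses whose weight matrices have a dense union in the Frobenius norm. The corresponding events decrease, so their intersection has probability at least $1-\delta$. On it, \eqref{eq.general} extends to $\cH$ because both sides are continuous in $W$.

\textbf{First step: a fixed radius.}
Define
\[
\xi_h=\eta(Pf_h-f_h)-\eta^2V_h,\qquad
T_r=\max_{h\in\cG\cap\cH_r}\sum_{i=1}^n\xi_h(z_i).
\]
Since $\xi_{h^*}=0$, we have $T_r\ge0$. Condition \eqref{eq.cond1} holds because $\xi_h\le2\eta\le\frac14$ and, by $e^t\le1+t+t^2$ for $|t|\le1$,
\[
Pe^{\xi_h}\le(1+\eta^2V_h)\,e^{-\eta^2V_h}\le1 .
\]
Since $|V_h-V_g|\le2P|f_h-f_g|$, we have
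\[
\xi_h-\xi_g\le\eta|f_h-f_g|+\eta(1+2\eta)P|f_h-f_g| .
\]
As $1+2\eta\le\frac54$, Assumption \ref{ass.lip} gives \eqref{eq.cond2} with $\lambda=\frac52\eta L$.

Jensen's inequality in $\epsilon_{n+1},\dots,\epsilon_N$ shows that $n\cR_n(\cH_r)\le N\cR_N(\cH_r)$. Apply Lemma \ref{lem.key} to $\cG\cap\cH_r$ with zero offsets, and use $\frac{45}4\le8\sqrt2$ and \eqref{eq.psi}. For $r\ge r^*$ we get
\begin{equation}\label{eq.radius}
\log\E e^{T_r}\le\tfrac{45}4\,\eta L\,n\cR_n(\cH_r)\le8\eta N\psi(r)\le8\eta N\sqrt{rr^*}.
\end{equation}

\textbf{Second step: averaging over radii.}
The measure $s\,r^{-2}dr$ is a probability measure on $[s,\infty)$. Put $T=\int_s^\infty T_r\,s\,r^{-2}dr$. By \eqref{eq.holder} and \eqref{eq.radius},
\[
\log\E e^T\le8\eta N\sqrt{r^*}\int_s^\infty s\,r^{-3/2}dr=16\eta N\sqrt{sr^*}.
\]
By Markov's inequality, $T\le16\eta N\sqrt{sr^*}+\log(1/\delta)$ with probability at least $1-\delta$.

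On this event, take any $h\in\cG$ and put $v=\max\{V_h,s\}$. We have $T_r\ge\sum_i\xi_h(z_i)$ for $r\ge v$, and $T_r\ge0$ for all $r$. Hence $T\ge\frac sv\sum_i\xi_h(z_i)$, and so
\[
\eta n\,(Pf_h-P_nf_h-\eta V_h)=\sum_{i=1}^n\xi_h(z_i)\le\frac vs\Big(16\eta N\sqrt{sr^*}+\log(1/\delta)\Big).
\]
Dividing by $\eta n$ and using $V_h\le v$ gives \eqref{eq.general}. \qed

\subsection{Proof of Corollary \ref{cor.risk}}

Rescale as above so that $B=1$, which leaves $\beta$ unchanged. Choose
\[
\eta=\frac1{8\beta},\qquad
s=\beta^2\Big(400\kappa^2r^*+\frac{20\log(1/\delta)}n\Big),
\]
and put $\theta=400\beta^2\kappa^2r^*/s\in(0,1)$. The bracket in \eqref{eq.general} equals
\[
\frac1\beta\Big(\frac18+\frac45\sqrt\theta+\frac25(1-\theta)\Big)
=\frac1\beta\Big(\frac{37}{40}-\frac25(1-\sqrt\theta)^2\Big)\le\frac{37}{40\beta}.
\]
Since $P_nf_{\widehat h}\le0$ and $V_{\widehat h}\le\beta Pf_{\widehat h}$, Theorem \ref{thm.general} gives
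\[
Pf_{\widehat h}\le\tfrac{37}{40}\max\{Pf_{\widehat h},\,s/\beta\}
\]
with probability at least $1-\delta$. This forces $Pf_{\widehat h}\le s/\beta$, which is \eqref{eq.risk}. \qed

\subsection{Proof of Theorem \ref{thm.counter}}

In all three parts $\mathcal Y=[-1,1]$, the inputs satisfy $\|x\|\le1$, and we identify $h(x)=\langle w,x\rangle$ with $w$. For $K=1$ the trace norm is the Euclidean norm. Subtracting $h^*$ from every hypothesis does not change $\cR_N(\cH_r)$.

\textbf{Part 1.}
Let $d=1$ and $x\equiv1$, and let $y\in\{\pm1\}$ have mean $\gamma=1/(2\sqrt n)$. Take $\ell(t,y)=|t-y|/2$, so $L=1/2$. The loss of $w\in[-1,1]$ is $(1-wy)/2$. Thus $w^*=1$, $f_w=(1-w)y/2$ and $V_w=(1-w)^2/4$. On $\cH_r$ we have $0\le1-w\le2\sqrt r$, so
\[
\cR_N(\cH_r)\le\frac{2\sqrt r}N\,\E\max\Big\{0,-\sum_{i\le N}\epsilon_i\Big\}\le\sqrt{r/N}.
\]
Hence $\psi(r)=\sqrt{r/N}$ satisfies \eqref{eq.psi}, and $r^*=1/N$.

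Since $n$ is odd, the unique empirical risk minimizer is the sign of $\sum_{i\le n}y_i$. Its excess risk is $\gamma$ on the event $A=\{\sum_{i\le n}y_i<0\}$. Let $\E_0$ denote expectation under unbiased labels, for which $A$ has probability $1/2$. The true law of the labels has density $\Lambda=\prod_{i\le n}(1+\gamma y_i)$ with respect to the unbiased law, and
\[
\E_0(\Lambda-1)^2=(1+\gamma^2)^n-1\le e^{1/4}-1<0.29 .
\]
Therefore $\Pr(A)\ge\frac12-\frac12\E_0|\Lambda-1|\ge\frac12-\frac12\sqrt{0.29}>\frac15$.

\textbf{Part 2.}
Let $d=2n$, let $x$ be uniform on the standard basis, and let $y=\langle w^*,x\rangle$ with $w^*\in\{\pm d^{-1/2}\}^d$. Take $\ell(t,y)=\min\{1,\frac12\sqrt d\,|t-y|\}$, so $L=\sqrt d/2$ and $\cE(h^*)=0$. We have
\[
\cR_N(\cH_r)\le\frac1N\,\E\Big\|\sum_{i\le N}\epsilon_ix_i\Big\|\le N^{-1/2}.
\]
Hence the constant function $\psi\equiv\kappa^{-1/2}$ satisfies \eqref{eq.psi} for every $w^*$.

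Now draw $w^*$ uniformly. At least half of the basis vectors are absent from the labeled sample. Given all the observed data, the label of each absent vector is uniform on $\{\pm d^{-1/2}\}$. Since $\ell(t,d^{-1/2})+\ell(t,-d^{-1/2})\ge1$ for all $t$, every learning rule has expected risk at least $1/4$. The same then holds for some fixed $w^*$. If $q$ is the probability that the risk exceeds $1/8$ for this $w^*$, then $\frac14\le q+\frac18(1-q)$, so $q\ge1/7$.

\textbf{Part 3.}
Let $m=4N^2$, and let $e_0,\dots,e_m$ be the standard basis of $\R^{m+1}$. With $I$ uniform on $\{1,\dots,m\}$, set
\[
x=\tfrac12\big(e_0/n+e_I\big),\qquad y=\frac1{2n},\qquad \ell(t,y)=\min\{1,2n|t-y|\}.
\]
Then $L=2n$, and $w^*=e_0$ has zero risk. For $\|w\|_1\le1$, put $b=1-w_0\in[0,2]$. Then $\sum_{j\ge1}|w_j|\le b$, and the loss of $w$ is $\min\{1,|nw_I-b|\}$. At most $2n\le m/2$ indices $j\ge1$ have $n|w_j|>b/2$, and at every other index the loss is at least $b/2$. Thus $V_w\ge b^2/8$, so $b\le\sqrt{8r}$ on $\cH_r$.

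Let $D$ be the largest multiplicity among the sampled indices $I_1,\dots,I_N$. It is at most one plus the number of coinciding pairs, so $\E D\le1+\binom N2/m\le2$. Moreover,
\[
\sum_{i\le N}\epsilon_i\langle w-e_0,x_i\rangle\le\frac b2\Big(\frac1n\Big|\sum_{i\le N}\epsilon_i\Big|+D\Big).
\]
Since $\E|\sum_{i\le N}\epsilon_i|\le\sqrt N\le n$, we obtain $N\cR_N(\cH_r)\le\frac32\sqrt{8r}$. Hence $\psi(r)=12\sqrt r/\kappa$ satisfies \eqref{eq.psi}, and $r^*=144/\kappa^2$.

Finally, let $\widehat w=\frac1n\sum_{j\in\{I_1,\dots,I_n\}}e_j$. It has $\|\widehat w\|_1\le1$, loss $0$ at every labeled index and loss $1$ at every other index. It is therefore an empirical risk minimizer with risk at least $1-n/m\ge3/4$. \qed

\begin{thebibliography}{99}

\bibitem{LLW} J.~Li, Y.~Liu, W.~Wang, Semi-supervised vector-valued learning: improved bounds and algorithms, arXiv:1909.04883.

\bibitem{BBM} P.~L. Bartlett, O.~Bousquet, S.~Mendelson, Local Rademacher complexities, Ann. Statist. 33 (2005) 1497--1537.

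\bibitem{CKMY} C.~Cortes, V.~Kuznetsov, M.~Mohri, S.~Yang, Structured prediction theory based on factor graph complexity, NIPS, 2016.

\bibitem{Maurer} A.~Maurer, A vector-contraction inequality for Rademacher complexities, ALT, 2016; arXiv:1605.00251.

\bibitem{Massart} P.~Massart, Some applications of concentration inequalities to statistics, Ann. Fac. Sci. Toulouse Math. 9 (2000) 245--303.

\bibitem{Bousquet} O.~Bousquet, A Bennett concentration inequality and its application to suprema of empirical processes, C. R. Math. Acad. Sci. Paris 334 (2002) 495--500.

\bibitem{Talagrand96} M.~Talagrand, New concentration inequalities in product spaces, Invent. Math. 126 (1996) 505--563.

\bibitem{vdL} L.~van der Laan, A researcher's guide to empirical risk minimization, arXiv:2602.21501.

\bibitem{LRS} T.~Liang, A.~Rakhlin, K.~Sridharan, Learning with square loss: localization through offset Rademacher complexity, COLT, 2015.

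\bibitem{KRV} V.~Kanade, P.~Rebeschini, T.~Va\v{s}kevi\v{c}ius, Exponential tail local Rademacher complexity risk bounds without the Bernstein condition, J. Mach. Learn. Res. 25(388) (2024) 1--43.

\bibitem{vEGMRW} T.~van Erven, P.~D. Gr\"unwald, N.~A. Mehta, M.~D. Reid, R.~C. Williamson, Fast rates in statistical and online learning, J. Mach. Learn. Res. 16 (2015); arXiv:1507.02592.

\bibitem{MZ} R.~Meir, T.~Zhang, Generalization error bounds for Bayesian mixture algorithms, J. Mach. Learn. Res. 4 (2003) 839--860.

\bibitem{Szarek} S.~J. Szarek, On the best constants in the Khinchin inequality, Studia Math. 58 (1976) 197--208.

\bibitem{GM} P.~D. Gr\"unwald, N.~A. Mehta, A tight excess risk bound via a unified PAC-Bayesian--Rademacher--Shtarkov--MDL complexity, ALT, 2019; arXiv:1710.07732.

\bibitem{McMullen} P.~McMullen, Inequalities between intrinsic volumes, Monatsh. Math. 111 (1991) 47--53.

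\bibitem{Mourtada} J.~Mourtada, Universal coding, intrinsic volumes, and metric complexity, arXiv:2303.07279.

\bibitem{Talagrand95} M.~Talagrand, Concentration of measure and isoperimetric inequalities in product spaces, Publ. Math. IH\'ES 81 (1995) 73--205.

\bibitem{Samson} P.-M. Samson, Infimum-convolution description of concentration properties of product probability measures, with applications, Ann. Inst. H. Poincar\'e Probab. Statist. 43 (2007) 321--338.

\bibitem{DGL} L.~Devroye, L.~Gy\"orfi, G.~Lugosi, A Probabilistic Theory of Pattern Recognition, Springer, 1996.

\bibitem{Gopfert} C.~G\"opfert, S.~Ben-David, O.~Bousquet, S.~Gelly, I.~Tolstikhin, R.~Urner, When can unlabeled data improve the learning rate?, COLT, 2019; arXiv:1905.11866.

\end{thebibliography}
\end{document}
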